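# On the conversion of predictions into confidence intervals in high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A predictor of the log-odds in a logist"ic regression is usually converted into a confidence interval by a one-step correction, which requires a prediction error of smaller order than $n^{-1/4}$. We show that any polynomial rate suffices under two conditions. The predictor is bounded, independent of the responses and within $n^{-\epsilon}$ of every log-odds. The fixed design retains a constant fraction of its information when any $k$ rows are deleted, where $k$ depends only on $\epsilon$. A randomized correction of least squares then estimates each linear combination of the coefficients at the linear-model rate, up to logarithms. If the least squares weights of the combination are evenly spread, the logarithms disappear and the estimator is asymptotically normal, with a computable standard error. The number of covariates may be proportional to $n$ and the data may be separated. In the worst case $k$ must grow as $\epsilon$ decreases, and uniform accuracy cannot be replaced by mean-square accuracy. For linear transforms of independent sub-Gaussian covariates with bounded variances and signal strength, we obtain root-$n$ intervals with asymptotically correct coverage given the design, whenever $p/n$ is bounded away from one and the coefficients have $\ell_1$ norm at most $n^{1/2-\xi}$.

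*Some key words*: Bias correction; Fixed design; Nuisance parameter; Paving; Randomized response; Separation.

## 1. INTRODUCTION

### 1.1. *Background*

Let $Y_1,\ldots,Y_n\in\{0,1\}$ be independent, with
$$\mathrm{pr}(Y_i=1)=\psi(x_i^T\beta^*),\qquad \psi(t)=e^t/(1+e^t), \tag{1}$$
for fixed $x_1,\ldots,x_n\in\mathbb R^p$. When $p$ is proportional to $n$, maximum likelihood is biased (Sur & Candès, 2019). Beyond a threshold it fails altogether, because the data are separated (Candès & Sur, 2020).

Lewis & Battey (2024) showed that separation forces exact confidence sets to be unbounded, so that some restriction on $\beta^*$ is needed. They assumed that the vector of log-odds can be predicted consistently, for instance by the lasso. By correcting least squares, they turned such a prediction into a consistent estimator of every coefficient, for fixed designs with $p<n$. They left open whether it can also be turned into a confidence interval: the expansion in their Proposition 5 has a remainder that they could not show to be negligible.

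The difficulty is shared by all one-step corrections. At best these leave a bias that is quadratic in the prediction error, which must therefore be $o(n^{-1/4})$. For the lasso this permits $o(n^{1/2}/\log p)$ non-zero coefficients (van de Geer et al., 2014), although prediction is consistent with nearly $n$ of them. We ask how accurate a prediction has to be before root-$n$ inference, conditional on the design, becomes possible.

### 1.2. *Our approach*

The answer depends on how many rows of the design can be deleted without destroying it. Suppose that a bounded predictor, independent of the responses, has uniform error $\delta$. If any $2^{m-2}-1$ rows can be deleted, the bias can be reduced to order $\delta^m$, up to logarithms (Theorem 2). If only $k$ rows can be deleted, an error of order $\delta^{k+2}$ may be unavoidable (Theorem 1). Theorem 3 gives calibrated intervals when $\delta\le n^{-\epsilon}$, $m\epsilon>1/2$ and the least squares weights are evenly spread. The leverages need not be small, and no distribution is assumed for the design. Theorem 4 applies these results in a setting that contains the separated-data setting of Lewis & Battey (2024, § 7).

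To remove bias of higher order we must estimate powers of the prediction error at each row. Independent estimates cannot be obtained by splitting the sample, because for $p>n/2$ no two disjoint subsamples have full rank. We instead write one estimate as a sum of terms, each using a few groups of rows, and multiply each term by a second estimate from which those groups are deleted. Suitable groups are supplied by the solution of the Kadison–Singer problem.

A second difficulty is that least squares can concentrate many small biases on a few rows, where taking powers amplifies them. We locate and remove these concentrations using noisy copies of the responses. Given the copies, the model is again logistic, with the same design.

### 1.3. *Related work*

Corrections of arbitrary order appear in the projected scores of Waterman & Lindsay (1996), the higher-order influence functions of Robins et al. (2008) and the orthogonal moments of Mackey et al. (2018). The closest result is that of Bonhomme et al. (2024), who also allow preliminary estimators with any polynomial rate. They require the data to be divided into subsets, each involving a bounded number of nuisance parameters. Here every observation may involve all $p$ coefficients. Without a predictor, Lin et al. (2024) obtained normality by the jackknife for independent and identically distributed data when $n$ exceeds $p^{3/2}$.

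Theory for $p$ proportional to $n$ has largely relied on averaging over a Gaussian design; see Zhao et al. (2022) and, for separated data, Sterzinger & Kosmidis (2023). Chardon et al. (2026) gave confidence sets for the whole coefficient vector in arbitrary fixed designs. Balakrishnan et al. (2023) showed, in other models, that one-step corrections cannot be improved when only the accuracy of a preliminary estimator is known. Theorem 1(b) is a result of that kind, whereas Theorem 2 shows that uniform accuracy changes the conclusion.

Several tools are borrowed. Deletion conditions underlie the leave-out estimators of Kline et al. (2020) in linear models. Conditioning on noisy copies is the data fission of Leiner et al. (2025), whose logistic form was noted by Neufeld et al. (2025). The lower bound uses moment matching, as in Lepski et al. (1999).

## 2. NOTATION AND FRAMEWORK

The $n\times p$ matrix $X$ has rows $x_i^T$ and rank $p$, with $n\ge3$, and $P=X(X^TX)^{-1}X^T$. For a set $S$ of rows, $X_{-S}$ is $X$ with those rows replaced by zero, $P_{SS}$ is the corresponding principal submatrix, and $1_S$ is the indicator vector. The entrywise product is written $\circ$, and powers of vectors are entrywise. For matrices, $\|\cdot\|_2$ is the operator norm.

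The parameter of interest is $\alpha^T\beta^*$, where $\alpha\ne0$. Its least squares weights are
$$a=X(X^TX)^{-1}\alpha .$$
Thus $\|a\|_2$ is the standard error in a linear model with unit variance. It is of order $n^{-1/2}$ for a coefficient in a well-conditioned design.

A predictor is a vector $\hat\eta=X\hat\beta$ obtained independently of $Y$, and we treat it as fixed. Its error is $\Delta=X\beta^*-\hat\eta$.

*Condition* 1. For every set $S$ of at most $k$ rows, $X_{-S}^TX_{-S}\succeq\lambda X^TX$, where $\lambda>0$. Equivalently, $\|P_{SS}\|_2\le1-\lambda$.

*Condition* 2. The predictor satisfies $\|\hat\eta\|_\infty\le B$ and $\|\Delta\|_\infty\le\delta\le1$.

Condition 1 can be checked from the design. For $k=1$ it says that the leverages are at most $1-\lambda$. For general $k$ it holds if the leverages are at most $1-2\lambda$ and $\max_{i\ne j}|P_{ij}|\le\lambda/k$.

In §§ 4–5 and their proofs, $m\ge2$ is a fixed integer and $C$ denotes constants depending only on $(m,\lambda,B)$. We write $s\lesssim t$ when $s\le C(\log n)^Ct$.

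## 3. LIMITATIONS OF A PREDICTOR

We first show why conditions of this form are needed.

THEOREM 1. *Fix $k\ge1$, and let $n=(k+1)p\to\infty$ and $\delta=n^{-\epsilon}$ with $\epsilon>0$. There is a design with $X^TX=nI$ that satisfies Condition 1 with $\lambda=1/(k+1)$, a predictor with $\|\hat\eta\|_\infty\le1$, and a constant $c=c(k)>0$, such that the following hold for every possibly randomized estimator $b$.*

(a) *If $\epsilon<1/(2k+4)$, then*
$$\sup_{\beta^*:\,\|\Delta\|_\infty\le\delta}\mathrm{pr}(|b-\beta_1^*|\ge c\delta^{k+2})\ge1/2-o(1).$$

(b) *If $\epsilon<1/4$, then*
$$\sup_{\beta^*:\,\|\Delta\|_\infty\le1,\ \|\Delta\|_2\le n^{1/2}\delta}\mathrm{pr}(|b-\beta_1^*|\ge c\delta^{2})\ge1/2-o(1).$$

In both cases root-$n$ estimation is impossible. By (a), $k$ must increase as $\epsilon$ decreases. By (b), no fixed $k$ overcomes the $n^{-1/4}$ barrier when accuracy is known only in mean square.

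## 4. PRELIMINARY RESULTS

The first result converts deletion of a few rows into deletion of a few large groups.

PROPOSITION 1. *Under Condition 1, the rows can be partitioned into at most $K(k,\lambda)$ groups so that $\|P_{SS}\|_2\le1-\lambda/2$ whenever $S$ is a union of at most $k$ groups.*

Fix $k=2^{m-2}-1$ and such a partition. Henceforth $g$ denotes a group and $S$ a set of $|S|$ groups, identified with their union. For $|S|\le k$, the matrix
$$P^S=X(X_{-S}^TX_{-S})^{-1}X_{-S}^T$$
has zero columns on $S$ and satisfies
$$P^S\Delta=\Delta,\qquad\|P^S\|_2^2\le2/\lambda. \tag{2}$$

Next generate copies $Y^{(2)},\ldots,Y^{(m-1)}$ of $Y$, reversing each entry of each copy independently with probability $1/3$. Let $\mathcal F_l$ be generated by $Y^{(2)},\ldots,Y^{(l)}$, with $\mathcal F_1$ trivial. Put $\mathcal F=\mathcal F_{m-1}$, write $\bar W=E(W\mid\mathcal F)$ for any random vector $W$, and define
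$$o_i=\log2\sum_{l=2}^{m-1}(2Y_i^{(l)}-1),\qquad U_i=\frac{Y_i-\psi(\hat\eta_i+o_i)}{\psi'(\hat\eta_i+o_i)},$$
$$h_i(t)=\frac{\psi(\hat\eta_i+o_i+t)-\psi(\hat\eta_i+o_i)}{\psi'(\hat\eta_i+o_i)}.$$
Let $b_{ir}$ be the coefficient of $t^r$ in the Taylor series of $t/h_i(t)$, so that $b_{i0}=1$. Set $b_r=(b_{ir})_{i\le n}$ and $V_r=b_r\circ U$ for $0\le r\le m-2$.

PROPOSITION 2. *Suppose that Condition 2 holds.*

(a) *Given $\mathcal F$, the $Y_i$ are independent with log-odds $x_i^T\beta^*+o_i$. The entries of $U$ and $b_r$ are bounded by $C$, $\|\bar U\|_\infty\le C\delta$, and*
$$\Big\|\Delta-\sum_{r=0}^{l-1}\bar V_r\circ\Delta^r\Big\|_\infty\le C\delta^{l+1}\qquad(1\le l\le m-1). \tag{3}$$

(b) *For $2\le l\le m-1$ there are $\mathcal F_l$-measurable statistics $V_r^{(l)}$, with entries bounded by $C$, such that $E(V_r^{(l)}\mid\mathcal F_{l-1})=E(V_r\mid\mathcal F_{l-1})$. The $i$th entry depends on the data only through the copies of $Y_i$.*

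## 5. MAIN RESULTS

### 5.1. *The estimator*

Equation (3) suggests an iteration. Every $\bar V_r$ is of order $\delta$, so substituting estimates of the powers $\Delta^r$ multiplies their bias by $\delta$, provided that they are independent of the entries of $V_r$ that they multiply.

We construct finite lists of random vectors. Each member has a *support*, the set of groups whose entries of $V_0,\ldots,V_{m-2}$ it uses. The sum of the list $\mathcal A_l(S)$ estimates $\Delta$, and the sum of $\mathcal B_{l,r}(S)$ estimates $\Delta^r$. All their members have supports disjoint from $S$. Perform the following steps for $l=1,\ldots,m-1$.

*Step* 1 (powers). The list $\mathcal B_{l,0}(S)$ consists of the vector of ones, with empty support. For $1\le r\le l-1$,
$$\mathcal B_{l,r}(S)=\{F\circ H:\ F\in\mathcal A_{l-r+1}(S),\ H\in\mathcal B_{l,r-1}(S\cup\operatorname{supp}F)\}.$$
The support of a product is the union of the supports.

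*Step* 2 (least squares). Let
$$\mathcal G_{l+1}(S)=\{P^S(1_g\circ V_r\circ H):\ g\notin S,\ 0\le r\le l-1,\ H\in\mathcal B_{l,r}(S\cup\{g\})\},$$
with supports $\{g\}\cup\operatorname{supp}H$. Write $z_{l+1}(S)$ for the sum of the vectors $1_g\circ V_r\circ H$ over the same range.

*Step* 3 (centring, omitted when $l+1=m$). For $G\in\mathcal G_{l+1}(S)$, obtain $\hat G$ by replacing every $V_r$ in its definition by $V_r^{(l+1)}$, keeping the earlier centring vectors unchanged. Let $d_G$ retain the entries of $\hat G$ that exceed $M_{l+1}$ in modulus, and set the others to zero. Let $d_S$ be $\sum_Gd_G$, truncated entrywise to $[-3NM_{l+1},3NM_{l+1}]$, where $N$ is the length of $\mathcal G_{l+1}(S)$. The list $\mathcal A_{l+1}(S)$ consists of the vectors $G-d_G$, with the support of $G$, together with $d_S$, with empty support.

The thresholds satisfy $1\le M_l\lesssim1$ and are specified in Lemma S2. With $z=z_m(\emptyset)$, the estimator is
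$$\tilde\beta=\hat\beta+(X^TX)^{-1}X^Tz. \tag{4}$$
It does not depend on $\delta$ or $\alpha$. For $m=2$ it is a one-step estimator.

By induction, supports in $\mathcal G_l$ contain at most $2^{l-2}$ groups, since $1+\sum_{j=2}^l2^{j-2}=2^{l-1}$. Moreover, $\mathcal G_{l+1}(S)$ calls on $\mathcal A_j(S')$ only for $j\le l$ and $|S'|\le|S|+2^{j-2}$. Hence $\mathcal G_l(S)$ is needed only when $|S|+2^{l-2}\le k+1$, and every matrix $P^S$ used satisfies (2). The total number of vectors is at most $C$.

### 5.2. *Estimation*

THEOREM 2. *Suppose that Condition 1 holds with $k=2^{m-2}-1$, and that Condition 2 holds. For any $n$ given vectors $\alpha$, with probability at least $1-C/n$ they all satisfy*
$$|\alpha^T(\tilde\beta-\beta^*)|\le C(\log n)^C\|a\|_2(1+n^{1/2}\delta^m).$$

In particular, if $(X^TX/n)^{-1}$ has bounded diagonal entries, then $\|\tilde\beta-\beta^*\|_\infty$ is of order $n^{-1/2}+\delta^m$, up to logarithms.

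### 5.3. *Inference*

For a vector $\zeta$, let $z^\circ$ be the result of the construction when each $V_r$ is replaced by $b_r\circ\zeta$ and all centring vectors are set to zero. Only vectors with disjoint supports are multiplied, so
$$a^Tz^\circ=\sum_Jt_J\prod_{i\in J}\zeta_i, \tag{5}$$
where $J$ ranges over non-empty sets of at most $k+1$ rows. The coefficients $t_J$ are known functions of $X$, $\hat\eta$, $o$ and $\alpha$. Define
$$\hat\sigma^2=\sum_Jt_J^2\prod_{i\in J}\{\psi'(\hat\eta_i+o_i)\}^{-1}.$$

THEOREM 3. *Fix $m\ge2$, $\epsilon>1/(2m)$ and $\lambda,B,A>0$. Suppose that Condition 1 holds with $k=2^{m-2}-1$, that Condition 2 holds with $\delta=n^{-\epsilon}$, and that*
$$n^{1/2}\|a\|_\infty\le(\log n)^A\|a\|_2. \tag{6}$$
*Then $2\|a\|_2\le\hat\sigma\le C\|a\|_2$ and, as $n\to\infty$,*
$$\sup_{x\in\mathbb R}\big|\mathrm{pr}\{\alpha^T(\tilde\beta-\beta^*)/\hat\sigma\le x\}-\Phi(x)\big|\to0,$$
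*uniformly over all $p$, $X$, $\hat\beta$, $\beta^*$ and $\alpha$ satisfying these assumptions.*

Thus $\alpha^T\tilde\beta\pm\Phi^{-1}(1-\vartheta/2)\hat\sigma$ has limiting coverage $1-\vartheta$, and its length has the same order as in a linear model.

If the leverages are bounded away from one and $\max_{i\ne j}|P_{ij}|\to0$, the theorem applies for every $\epsilon>0$. If only the bound on the leverages is assumed, it applies with $m=3$ for $\epsilon>1/6$. Theorem 1(a) with $k=1$ shows that this exponent cannot be lowered.

## 6. RELEVANCE TO SEPARATED DATA

We now give a setting in which the predictor is obtained from part of the sample and all the assumptions of Theorem 3 can be verified.

*Condition* 3. The rows are $x_i=\Sigma^{1/2}w_i$, where the $w_{ij}$ are independent copies of a fixed sub-Gaussian variable with mean zero and variance one. Model (1) holds given $X$. The unknown matrix $\Sigma$ is nonsingular and has bounded diagonal entries. For constants $\kappa<1$, $\gamma<\infty$ and $\xi\in(0,1/2)$,
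$$p\le\kappa n,\qquad\beta^{*T}\Sigma\beta^*\le\gamma^2,\qquad\|\beta^*\|_1\le n^{1/2-\xi}.$$

Let $\hat\beta$ maximize the likelihood of the first $\lfloor\phi n\rfloor$ observations subject to $\|\beta\|_1\le n^{1/2-\xi}$. A maximizer exists whether or not the data are separated. Apply § 5 to those remaining rows for which $|x_i^T\hat\beta|\le B$, with a fixed $m>3/(2\xi)$, and call the resulting interval $\mathcal I$.

THEOREM 4. *Suppose that Condition 3 holds, and let $\alpha\ne0$ be any deterministic sequence. There are choices of $\phi$, $B$ and $\lambda$, depending only on the constants in Condition 3, for which*
$$\mathrm{pr}(\alpha^T\beta^*\in\mathcal I\mid X)\to1-\vartheta$$
*in probability, and the length of $\mathcal I$ is $O_P\{(\alpha^T\Sigma^{-1}\alpha/n)^{1/2}\}$.*

If $\lambda_{\min}(\Sigma)$ is bounded away from zero, the $\ell_1$ constraint allows $n^{1-3\xi}$ non-zero coefficients, with $\xi$ arbitrarily small. No sparsity of $\Sigma^{-1}$ or $\alpha$ is required. For comparison, Proposition 8 of Lewis & Battey (2024) gives consistency for Gaussian rows and $O(n^{1/2-\xi})$ non-zero coefficients.

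For Gaussian rows with $p/n$ above the threshold of Candès & Sur (2020), the data are separated with probability tending to one, and Theorem 4 still applies. This is compatible with the unboundedness of exact confidence sets, because coverage is claimed only under a constraint on $\beta^*$.

## 7. DISCUSSION

The results concern what is attainable. The constants grow rapidly with $m$, Proposition 1 rests on an existence theorem, and we claim neither efficiency nor good performance at moderate sample sizes.

Two gaps remain. First, bias of order $\delta^m$ requires $k\ge m-2$ in the worst case, while our construction uses $k=2^{m-2}-1$; these agree only for $m\le3$. Second, Theorem 4 obtains uniform accuracy of the predictor from the randomness of the held-out rows. Its conclusion therefore holds for each sequence $\beta^*$, and is not claimed simultaneously over all sparse vectors for one realized design.

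## SUPPLEMENTARY MATERIAL

### S1. *Proofs of main results*

*Proof of Theorem* 1. Put $T=k+1$ and divide the rows into $p$ blocks of size $T$. Let the columns of $X$ be an orthogonal basis for the vectors that are constant on blocks, with $X^TX=nI$ and a first column of ones. The block log-odds are then unrestricted, and $\beta_1^*$ is their average. Since $P$ averages within blocks, $\|P_{SS}\|_2\le k/(k+1)$ for any set $S$ of at most $k$ rows. Take $\hat\eta_i=\log2=\psi^{-1}(2/3)$.

For $t\in(0,1]$ let $\mu_j=2/3+jt/\{12(T+1)\}$, $j=0,\ldots,T+1$. These points lie in $[2/3,3/4]$, and their log-odds are within $t/2$ of $\log2$. Let $\nu_0$ and $\nu_1$ put mass $2^{-T}\binom{T+1}{j}$ at $\mu_j$, for even and odd $j$ respectively.

Integration against $\nu_0-\nu_1$ is a multiple of a finite difference of order $T+1$, so it annihilates polynomials of degree at most $T$. The derivative of $\psi^{-1}$ of order $T+1$ is at least $T!\{(1-\mu)^{-T-1}-\mu^{-T-1}\}$, which is bounded away from zero on $[2/3,3/4]$. The mean log-odds under $\nu_0$ and $\nu_1$ therefore differ by at least $4ct^{T+1}$, for some $c=c(k)>0$.

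Draw the block probabilities independently, from $\nu_s$ with probability $\pi$ and equal to $2/3$ otherwise. The likelihood of a block is a polynomial of degree $T$, so $Y$ has the same distribution for $s=0$ and $s=1$. The two prior means of $\beta_1^*$ differ by at least $4c\pi t^{k+2}$, and the prior variances are at most $\pi t^2/p$. If $p\pi t^{2k+2}\to\infty$, Chebyshev's inequality shows that, under one of the priors, $|b-\beta_1^*|\ge c\pi t^{k+2}$ with probability at least $1/2-o(1)$.

For (a), take $t=\delta$ and $\pi=1$. For (b), take $t=1$ and $\pi=\delta^2$; then $\|\Delta\|_2^2\le n\delta^2$ with probability tending to one. □

*Proof of Proposition* 1. The case $k=0$ is trivial. Otherwise we use two published results.

(i) For each $\rho>0$ there is an integer $r$ such that the indices of any symmetric matrix $M$ with zero diagonal can be partitioned into $r$ parts $g$ with $\|M_{gg}\|_2\le\rho\|M\|_2$ (Marcus et al., 2015, Theorem 6.1).

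(ii) If a real matrix $M$ has entries at most one in modulus, and rows and columns of $\ell_1$ norm at most $s$, where $s\ge4$, then some vector $y$ of signs satisfies $\|My\|_\infty\le C_0(s\log s)^{1/2}$, with $C_0$ universal (Harvey, 2015).

Let $t>0$ be small. Write $P=L+R$, where $R$ retains the off-diagonal entries of modulus at most $t$. Join distinct rows $i$ and $j$ when $|P_{ij}|>t$. Since $\sum_jP_{ij}^2\le1$, this graph has degrees at most $t^{-2}$, and the absolute row sums of $L$ are at most $1+1/t$. Hence $\|R\|_2\le2+1/t$. We construct three partitions, whose sizes depend only on $t$ and $k$.

First, colour the graph greedily so that distinct rows within distance $k$ have different colours. A connected set of $k+1$ rows then carries $k+1$ colours. Any $k$ colours therefore induce components of size at most $k$.

Second, apply (ii) with $s=t^{-2}$ to any subset of the columns of $(R_{ij}^2/t^2)$. This splits the subset in two, with the row sums of $R_{ij}^2$ differing by at most $D=C_0t\{2\log(1/t)\}^{1/2}$. After $l$ rounds of splitting, every part $g'$ satisfies $\max_i\sum_{j\in g'}R_{ij}^2\le2^{-l}+D$. For small $t$ and large $l$, this is at most $t^{1/2}$.

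Third, for each such part, the matrix $M=R_{\cdot g'}R_{\cdot g'}^T$ has diagonal entries at most $t^{1/2}$ and norm at most $(2+1/t)^2$. Applying (i) to its off-diagonal part gives a partition with $\|M_{gg}\|_2\le2t^{1/2}$. Take the common refinement over $g'$.

The groups are the parts of the common refinement of all three partitions. Any two groups, equal or not, satisfy $\|R_{gg'}\|_2\le2^{1/2}t^{1/4}$. If $S$ is a union of at most $k$ groups, it follows that $\|R_{SS}\|_2\le2^{1/2}kt^{1/4}$. Also $L_{SS}$ is block diagonal, with blocks $P_{TT}-R_{TT}$ indexed by sets $T$ of at most $k$ rows. By Condition 1,
$$\|P_{SS}\|_2\le1-\lambda+kt+2^{1/2}kt^{1/4},$$
which is at most $1-\lambda/2$ for sufficiently small $t$. □

*Proof of Proposition* 2. Each copy multiplies the odds of $Y_i$ by $2$ or $1/2$, which gives the conditional distribution. Consequently $\bar U_i=h_i(\Delta_i)$. Since $|\hat\eta_i+o_i|\le B+m$, the function $h_i(t)/t$ is bounded away from zero on $[-1,1]$ and has bounded derivatives of every fixed order there. Taylor's theorem for $t/h_i(t)$, followed by multiplication by $h_i(\Delta_i)$, gives (3).

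For (b), the distribution of the later copies given $Y_i$ is known. Hence $E(V_{ri}\mid Y_i,\mathcal F_{l-1})=A_i+A_i'Y_i$, where $A_i$ and $A_i'$ are known bounded functions of the earlier copies of $Y_i$. As $E(3Y_i^{(l)}-1\mid Y_i,\mathcal F_{l-1})=Y_i$, we may take $V_{ri}^{(l)}=A_i+A_i'(3Y_i^{(l)}-1)$. □

*Proof of Theorem* 2. By (4),
$$\alpha^T(\tilde\beta-\beta^*)=a^T(z-\bar z)+a^T(\bar z-\Delta). \tag{S1}$$
Condition on $\mathcal F$, on the event $\mathcal E$ of Lemma S2. By Lemma S3, the modulus of the second term is $\lesssim\|a\|_2n^{1/2}\delta^m$. By Lemmas S1 and S2, the first term has $L^q$ norm $\lesssim\|a\|_2$ for $q=2\log n$. It exceeds $e$ times this norm in modulus with probability at most $n^{-2}$. A union bound completes the proof. □

*Proof of Theorem* 3. Condition on $\mathcal F$ and take $\zeta=U-\bar U$ in (5). The $\zeta_i$ are independent, centred and bounded, with
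$$\mathrm{var}(\zeta_i)=\{1+O(\delta)\}/\psi'(\hat\eta_i+o_i).$$
Thus $\mathrm{var}(a^Tz^\circ)=\{1+O(\delta)\}\hat\sigma^2$, with equality when $\Delta=0$.

Since $t_{\{i\}}=a_i$ and $\psi'\le1/4$, we have $\hat\sigma\ge2\|a\|_2$. In the construction of $z^\circ$, every vector produced by Step 2 has mean zero. Lemma S1 with $q=2$, applied at $\Delta=0$, therefore gives $\hat\sigma\le C\|a\|_2$.

On $\mathcal E$, equations (S1) and (6) and Lemmas S3 and S4 give
$$\alpha^T(\tilde\beta-\beta^*)=a^Tz^\circ+o_P(\|a\|_2),$$
uniformly. It remains to show that each cumulant of $a^Tz^\circ/\|a\|_2$ of fixed order $s\ge3$ tends to zero uniformly.

Unfolding the construction expresses $a^Tz^\circ$ as a sum of at most $C$ forms
$$\sum_{i(\cdot)}a_{i(\mathrm{root})}\prod_vf_v\{i(v)\}\zeta_{i(v)}\prod_{(v,v')}P^{S(v,v')}_{i(v)i(v')}.$$
Here $v$ and $(v,v')$ range over the vertices and edges of a rooted tree with at most $k+1$ vertices, and $i(\cdot)$ ranges over all assignments of rows to vertices. The functions $f_v$ are bounded by $C$, and different vertices have functions supported on different groups.

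Consider the joint cumulant of $s$ such forms. The formula for cumulants of products (Leonov & Shiryaev, 1959) writes it as a sum over the partitions of all the vertices that connect the $s$ trees. A block contributes zero unless it contains at least two vertices, all assigned the same row. In particular, its vertices belong to different trees. Identifying the vertices of each block gives a connected multigraph. The contribution of the partition is a sum, over all assignments of rows to the vertices of this multigraph, of a product of matrix entries along its edges. The vertex weights are represented by loops carrying diagonal matrices.

Mingo & Speicher (2012) bound such a sum by $n^\tau$ times the product of the operator norms. The exponent is $\tau=1$ if the multigraph has no bridge. Otherwise $\tau$ is half the number of leaves in the tree of its two-edge-connected components.

A leaf component is attached by a single bridge, which belongs to one of the $s$ trees. The endpoint of this bridge within the component also belongs to a second tree. That tree does not contain the bridge, so it lies wholly within the component. Distinct leaves thus contain distinct trees, none of which contains a bridge. There are consequently at most $s-1$ leaves, and $\tau\le(s-1)/2$ in all cases.

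The $s$ roots contribute $\|a\|_\infty^s$, and the other matrices have bounded norms. By (6), the standardized cumulant is at most a constant multiple of
$$(\|a\|_\infty/\|a\|_2)^sn^{(s-1)/2}\le(\log n)^{sA}n^{-1/2}.$$
The method of moments gives conditional normality along every sequence satisfying the assumptions and lying in $\mathcal E$. Since $\mathrm{pr}(\mathcal E)\ge1-C/n$, the uniform statement follows. □

*Proof of Theorem* 4. Constants in this proof depend on those in Condition 3. We verify that the retained rows, denoted by $I$, satisfy the assumptions of Theorem 3 with probability tending to one.

Let $\ell(\beta)$ be the expected negative log-likelihood of one observation. The loss is Lipschitz in $x^T\beta$ and the entries of $x$ are uniformly sub-Gaussian. Symmetrization and contraction (Bühlmann & van de Geer, 2011, Ch. 14) therefore bound the expected uniform deviation of the empirical loss over the $\ell_1$ ball by $Cn^{1/2-\xi}(\log n/n)^{1/2}$. Hence
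$$\ell(\hat\beta)-\ell(\beta^*)=O_P\{n^{-\xi}(\log n)^{1/2}\}.$$
If $\beta^T\Sigma\beta\le(\gamma+1)^2$, the Cauchy–Schwarz and Chebyshev inequalities give
$$E\{\psi'(x^T\beta)(x^Tv)^2\}\ge\psi'(T)(1-C/T)\,v^T\Sigma v$$
for every $T>0$. Taking $T$ large and using convexity, we obtain $\ell(\beta)-\ell(\beta^*)\ge c\min(d^2,d)$ for all $\beta$, where $d=\|\Sigma^{1/2}(\beta-\beta^*)\|_2$. At $\hat\beta$, therefore, $d=O_P\{n^{-\xi/2}(\log n)^{1/4}\}$.

The held-out rows are independent of $\hat\beta$, so their largest prediction error is $O_P\{d(\log n)^{1/2}\}$. Condition 2 thus holds on $I$ with $\epsilon=\xi/3$. With $B^2=2(\gamma+1)^2/\phi$, Chebyshev's inequality and the law of large numbers show that at most $\phi n$ held-out rows are discarded, with probability tending to one.

Let $W$ have rows $w_i^T$. For any $N\ge p$ specified rows, Theorem 1.1 of Rudelson & Vershynin (2009) bounds the probability that the smallest singular value is at most $t\{N^{1/2}-(p-1)^{1/2}\}$ by $(Ct)^{N-p+1}+e^{-cN}$. Take $N=\lceil(1-3\phi)n\rceil\ge(1+\kappa)n/2$ and $t$ small. The bound is then exponentially small in $n$, at a rate not depending on $\phi$. For small $\phi$, a union bound shows that every set of $N$ rows has smallest singular value at least $cn^{1/2}$. Also $\|W\|_2\le Cn^{1/2}$ with probability tending to one. Condition 1 follows on $I$, for every fixed $k$ and a fixed $\lambda$.

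Put $\alpha_0=\Sigma^{-1/2}\alpha$. The singular value bounds give $\|a\|_2^2\asymp\|\alpha_0\|_2^2/n$. For $i\in I$, the Sherman–Morrison formula gives
$$|a_i|\le|\alpha_0^T(W_{I\setminus i}^TW_{I\setminus i})^{-1}w_i|.$$
For each held-out $i$, the matrix on the right is independent of $w_i$. Sub-Gaussian tails and a union bound yield $\|a\|_\infty=O_P\{\|\alpha_0\|_2(\log n)^{1/2}/n\}$, so (6) holds with $A=1$.

Finally, apply Theorem 3 conditionally on $X$ and the first $\lfloor\phi n\rfloor$ responses, and average over those responses. □

### S2. *Proofs of additional results*

For a random vector $W$ and $q\ge2$, define
$$D(W)=\sup_{\|v\|_2=1}\|v^T(W-EW)\|_{L^q},\qquad\|W\|_*=\|EW\|_\infty+D(W).$$
In particular $\max_i\|W_i\|_{L^q}\le\|W\|_*$.

LEMMA S1. (a) *If $W$ and $W'$ are independent, then $\|W\circ W'\|_*\le\|W\|_*\|W'\|_*$.*

(b) *For a fixed matrix $M$ and vector $d$, $D(MW-d)\le\|M\|_2D(W)$.*

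(c) *If $W$ has independent entries bounded by one, then $\|W\|_*\le C_0q^{1/2}$, with $C_0$ universal.*

*Proof.* Part (b) is immediate and (c) follows from Hoeffding's inequality. For (a), let $\|v\|_2=1$ and write
$$v^T(W\circ W'-EW\circ EW')=(v\circ W')^T(W-EW)+(v\circ EW)^T(W'-EW').$$
By Minkowski's inequality in $L^{q/2}$, the $L^q$ norm of $\|v\circ W'\|_2$ is at most $\|W'\|_*$. Conditioning on $W'$ therefore bounds the first term in $L^q$ by $D(W)\|W'\|_*$. The second is bounded by $\|EW\|_\infty D(W')$. Adding $\|EW\|_\infty\|EW'\|_\infty$ gives the result. □

LEMMA S2. *Let $q=2\log n$. There are thresholds $1\le M_l\lesssim1$, depending only on $(n,m,\lambda,B)$, and an event $\mathcal E\in\mathcal F$ of probability at least $1-C/n$, on which the following hold.*

(a) *For $2\le l\le m-1$ and $G\in\mathcal G_l(S)$, we have $\|\bar G-d_G\|_\infty\le2M_l$ and, entrywise, $|d_G|\le2|\bar G|$.*

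(b) *Conditionally on $\mathcal F$, every member $F$ of the lists $\mathcal A_l(S)$ and $\mathcal B_{l,r}(S)$ satisfies $\|F\|_*\lesssim1$.*

*Proof.* Suppose that $|\hat x-x|\le M/2$, and let $d=\hat x1(|\hat x|>M)$. Then
$$|x-d|\le2M,\qquad|d|\le2|x|. \tag{S2}$$
Let $\mathcal E_t\in\mathcal F_t$ be the event that $\|\hat G-E(G\mid\mathcal F_t)\|_\infty\le M_j/2$ for all $2\le j\le t$, all $S$ and all $G\in\mathcal G_j(S)$. The event $\mathcal E_1$ is certain.

Suppose that $M_2,\ldots,M_l$ have been chosen. Condition on $\mathcal F_l$, on the event $\mathcal E_l$. The centring vectors of levels at most $l$ are now fixed and the rows remain independent, so vectors with disjoint supports are independent. By (S2) and the truncation of $d_S$, the members of $\mathcal A_j(S)$, $j\le l$, have means bounded by $CM_j$.

Apply Lemma S1 and (2) successively along the construction. This gives a deterministic $\Lambda_l\lesssim1$, which we take to be at least one, such that $\|F\|_*\le\Lambda_l$ in the lists $\mathcal A_j$ and $\mathcal B_{j,r}$ with $j\le l$, and $D(G)\le\Lambda_l$ for $G\in\mathcal G_{l+1}(S)$.

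Now let $l\le m-2$. Each monomial in $G$ contains at most one factor from any row. By Proposition 2(b), replacing $V_r$ by $V_r^{(l+1)}$ therefore preserves the conditional means of $G$ and of all its constituents. The same argument gives $D(\hat G)\le\Lambda_l$. By Jensen's inequality, $D\{E(G\mid\mathcal F_t)\}\le\Lambda_l$ for $t>l$ as well. With $M_{l+1}=4e\Lambda_l$, Markov's inequality yields
$$\mathrm{pr}\{|\hat G_i-E(G_i\mid\mathcal F_t)|>M_{l+1}/2\mid\mathcal F_l\}\le e^{-q}=n^{-2}.$$

Say that level $l+1$ fails if this event occurs for some $i$, $G$ and $t>l$. If no earlier level fails, then $\mathcal E_l$ holds. The probability that level $l+1$ is the first to fail is thus at most $C/n$. Hence $\mathcal E=\mathcal E_{m-1}$ has probability at least $1-C/n$. Part (a) follows from (S2), and part (b) is the bound by $\Lambda_{m-1}$. □

LEMMA S3. *On $\mathcal E$, $\|\bar z-\Delta\|_2\lesssim n^{1/2}\delta^m$.*

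*Proof.* With maxima over the sets $S$ used in the construction, put
$$e_l=\max_S\Big\|\sum_{F\in\mathcal A_l(S)}\bar F-\Delta\Big\|_2,\qquad e_{l,r}=\max_S\Big\|\sum_{H\in\mathcal B_{l,r}(S)}\bar H-\Delta^r\Big\|_2.$$
Suppose that $e_j\lesssim n^{1/2}\delta^j$ for $2\le j\le l$, which is vacuous when $l=1$.

The factors in Step 1 are conditionally independent, and
$$\sum_F\bar F\circ\sum_H\bar H-\Delta^r=\sum_F\bar F\circ\Big(\sum_H\bar H-\Delta^{r-1}\Big)+\Big(\sum_F\bar F-\Delta\Big)\circ\Delta^{r-1},$$
where the range of $H$ depends on $F$. Since $\|\bar F\|_\infty\lesssim1$, we have $e_{l,r}\lesssim e_{l,r-1}+\delta^{r-1}e_{l-r+1}$. As $e_{l,0}=0$, it follows that $e_{l,r}\lesssim n^{1/2}\delta^l$.

In Step 2, $1_g\circ V_r$ is conditionally independent of $H$, and $\|\bar V_r\|_\infty\le C\delta$. Thus (3) gives
$$\|1_g\circ\{\bar z_{l+1}(S)-\Delta\}\|_2\lesssim n^{1/2}\delta^{l+1}\qquad(g\notin S). \tag{S3}$$
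By (2), $\|\sum_G\bar G-\Delta\|_2\lesssim n^{1/2}\delta^{l+1}$, where the sum is over $\mathcal G_{l+1}(S)$.

For Step 3, put $v=\sum_G(\bar G-d_G)$, so that $\|v\|_\infty\le2NM_{l+1}$. The conditional mean of the sum of $\mathcal A_{l+1}(S)$ is $v+d_S$. Its $i$th entry is the projection of $\sum_G\bar G_i$ onto the interval with centre $v_i$ and half-width $3NM_{l+1}$. This interval contains $[-1,1]$, and hence $\Delta_i$. Centring therefore increases no entry of the error, and $e_{l+1}\lesssim n^{1/2}\delta^{l+1}$.

The lemma is (S3) with $l=m-1$ and $S=\emptyset$. □

LEMMA S4. *On $\mathcal E$, with $\zeta=U-\bar U$,*
$$E[\{a^T(z-\bar z-z^\circ)\}^2\mid\mathcal F]\lesssim\delta^2(n\|a\|_\infty^2+\|a\|_2^2).$$

*Proof.* All expectations are conditional on $\mathcal F$. Let $F^\circ$ be the counterpart of $F$ in the construction of $z^\circ$. By Lemmas S1 and S2, the entries of $F$ and $F^\circ$ have second moments $\lesssim1$ throughout the lists $\mathcal A$ and $\mathcal B$. We show by induction that, in these lists,
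$$E\|F-F^\circ\|_2^2\lesssim n\delta^2. \tag{S4}$$

This is trivial for the vector of ones. For products it follows from independence and the identity
$$F\circ H-F^\circ\circ H^\circ=(F-F^\circ)\circ H+F^\circ\circ(H-H^\circ).$$
For $G=P^S(1_g\circ V_r\circ H)$, we have $\|\bar G\|_2\le Cn^{1/2}\delta\|\bar H\|_\infty$. Lemma S2 then gives $\|d_G\|_2+\|d_S\|_2\lesssim n^{1/2}\delta$. The identity
$$G-d_G-G^\circ=P^S[1_g\circ b_r\circ\{\zeta\circ(H-H^\circ)+\bar U\circ H\}]-d_G$$
completes the induction.

Finally, $a^T(z-\bar z-z^\circ)$ is a sum of at most $C$ expressions
$$(a\circ1_g\circ b_r\circ\zeta)^T(H-H^\circ)+(a\circ1_g\circ b_r\circ\bar U)^T(H-\bar H).$$
The variables $\zeta_i$, $i\in g$, are centred, mutually independent and independent of $(H,H^\circ)$. By (S4), the first term has second moment $\lesssim n\delta^2\|a\|_\infty^2$. The second has second moment at most $C\delta^2\|a\|_2^2D(H)^2\lesssim\delta^2\|a\|_2^2$. □
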